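# THE NUMBER OF STEPS OF THE HUNGARIAN METHOD ON RANDOM RATINGS

Claude

*Autonomous unpublished manuscript*

The Hungarian Method alternates between improving an assignment and revising a budget. It is shown that, when the $n^2$ ratings are independent and uniform on $(0,1)$, the method as Kuhn stated it makes $(\frac18+o(1))\,n\ln n$ revisions with probability tending to one. The proof rests on an exact description, for exponential costs and every $n$, of the states through which the method passes. For such costs, and either of Kuhn's two initial budgets fixed in advance, the expected number of moves of individuals between jobs is $(\frac1{12}+o(1))\,n\ln n$.

## 1. INTRODUCTION

Kuhn recalls testing his method [1] by hand on matrices of random ratings [2]. The labor of such a test depends on how often the budget must be revised and how often individuals must be transferred. We ask what these two numbers are for a large random matrix.

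Kuhn starts from the row maxima or the column maxima, whichever have the smaller sum. For comparison we also consider a constant budget. For independent exponential costs, the expected numbers are asymptotic to the following multiples of $n\ln n$.

| Initial budget | Revisions | Moves |
|---|---|---|
| row maxima | 1/8 | 1/12 |
| column maxima | 1/8 | 1/12 |
| constant | 3/16 | 1/8 |

Thus either of Kuhn's starts saves one third of both kinds of step. The agreement of the first two lines is not a symmetry, because his search always begins at the unassigned columns. The number of revisions is also concentrated, so its estimate extends to Kuhn's own choice of start and to uniform ratings. We do not treat ratings with ties, or the later practice of reducing both rows and columns at the outset.

In the worst case there are $O(n^2)$ revisions (see Munkres [3]). For random matrices, Karp [4] gave a different implementation with expected running time $O(n^2\log n)$, and Nawijn and Dorhout [5] studied the assignment available after the initial reductions. We know of no earlier determination of even the order of the average number of revisions under Kuhn's rule.

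The exact results of Linusson and Wästlund [6], Nair, Prabhakar and Sharma [7], and Wästlund [8] concern optimal assignments and their costs. Closest to our work is that of Mordant [9]. He found the density of an optimal dual solution by the change of variables that gives (1) below, and he exploited the nested structure of the resulting count of trees. A similar calculation appears in [10, Section 5]. We apply this change of variables along the whole course of the algorithm, and we remove the count of trees by a bijection.

Section 2 describes the states of the method. Section 3 identifies their law with that of a random mapping, which is analyzed in Section 4. The main results are drawn in Section 5, and Section 6 checks the exact law on a small case.

## 2. THE FOREST OF MARKED POSITIONS

Write each rating as a constant minus a cost $c_{ij}>0$. Up to additive constants, Kuhn's $u_i$ and $-v_j$ become *heights* $x_i$ of the rows and $y_j$ of the columns. The heights form a *cover* if every *slack* $c_{ij}+x_i-y_j$ is non-negative. Positions of slack zero are *marked*, and we regard them as the edges of a bipartite graph. The three initial covers are:

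- *row start:* $x_i^0=-\min_jc_{ij}$ and $y^0=0$;
- *column start:* $x^0=0$ and $y_j^0=\min_ic_{ij}$;
- *flat start:* $x^0=y^0=0$.

The method begins with a largest assignment of marked positions and keeps it largest by augmenting paths (Routine I). Each previously assigned row on such a path makes one *move*.

A vertex is *active* if it can be reached from an unassigned column by an alternating path. The active vertices are Kuhn's essential rows and inessential columns. While some column is unassigned, a *revision* raises all active heights by the largest common amount that leaves a cover. This is Routine II, whose two cases differ only by adding a constant to all heights. Kuhn sometimes shortens a step to keep the budget non-negative; we return to this in Theorem 5.

Let $N$ be the number of revisions and $M$ the number of moves. Each revision enlarges the assignment or the active set, so $N,M\le n^2$. Let the active heights rise at unit speed, and let $\tau$ be the total time taken.

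For $t\ge0$ consider the problem

$$P(t):\quad\text{maximize }\sum y_j-\sum x_i\ \text{ over covers with }x\ge x^0,\ y\le y^0+t .$$

Given a feasible cover and an assignment of marked positions, draw an arc from each row to every column marked with it, and from each assigned column to its row. An *anchor* is an unassigned column or a row with $x_i=x_i^0$. The assignment *certifies* the cover if

(i) all unassigned vertices attain their bounds in $P(t)$, and

(ii) every vertex has a directed path to an anchor.

The first lemma is a form of the minimal-price property of Demange, Gale and Sotomayor [11].

**LEMMA 1.** A certified cover is the least optimal solution of $P(t)$. For $t<\tau$, the cover held by the method is certified by its assignment. If the marks of a certified cover contain no perfect assignment, then $t<\tau$.

PROOF. Sum the constraints of the assigned positions and the bounds of the unassigned vertices. By (i), the cover is optimal, and every optimal solution has equality in these same constraints. The excess of another optimal solution over ours is therefore non-negative at the anchors and does not increase along an arc. By (ii), it is non-negative everywhere.

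Conditions (i) and (ii) hold initially, and the method plainly preserves (i). A vertex is active exactly when it has a directed path to an unassigned column. Hence a revision destroys neither these paths nor the paths and anchors of the inactive vertices. After an augmentation, each vertex of the augmenting path has a directed path to the formerly unassigned row at its end, which is an anchor. Paths that avoid the augmenting path are unaffected. So (ii) is preserved.

Finally, if $t\ge\tau$, the last cover of the method is feasible for $P(t)$ and its perfect assignment satisfies (i). That assignment is then marked in every optimal solution. ∎

From now until Theorem 5, the costs are independent exponential variables of mean one.

Consider spanning forests of rooted trees on the rows and columns, with heights as follows.

| Start | High roots (height $t$) | Low roots (height 0) | Non-roots confined to $(0,t)$ |
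|---|---|---|---|
| flat | columns | rows | all |
| column | rows | rows | rows |
| row | columns | columns | columns |

Such a forest is *admissible* if:

(a) there is a high root, and $y_j>x_i$ on every edge;

(b) a low root row has at most one child, and a high root row has at least two;

(c) every other row has exactly one child, except that children of a low root column may be childless, and each low root column has at least one childless child.

**LEMMA 2.** Fix $t>0$. Almost surely, if $t<\tau$, the marks at time $t$ form an admissible forest whose high trees consist of the active vertices. Conversely, if the marks of some cover form an admissible forest, then $t<\tau$ and this is the cover at time $t$.

PROOF. Call a vertex *pinned* if it has the kind and height of a root in the table. Almost surely the marks contain no cycle and no path between two pinned vertices, since either would make an alternating sum of distinct costs equal to $0$ or $\pm t$.

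Every anchor is pinned or adjacent to a pinned vertex. Indeed, in the column start an unassigned column has $y_j=t+\min_ic_{ij}$, so the minimizing row has height $t$ and is marked with it. In the row start an anchor row is likewise marked with a column of height $0$. No other case arises. By (ii), each component has exactly one pinned vertex, which we take as its root.

The anchors are roots or children of roots. So the path to an anchor from an assigned non-root column begins with its parent, and the column is assigned to its parent. A row therefore has at most one child, apart from unassigned children of a high root row. We note four further facts.

- A high root column is the only possible anchor of its tree, so it is unassigned.
- A low root column is assigned, necessarily to a childless row, and all its children are anchors.
- Consequently, every row that is not an anchor is assigned to a child.
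- A high root row has, besides its assigned child, an unassigned child, since its tree contains an anchor.

This gives (a)–(c) and identifies the active vertices. The ranges in the table hold because no height has risen by more than $t$.

Conversely, the ranges in the table and the cover inequalities imply feasibility for $P(t)$. As above, the children of high root rows and of low root columns attain their bounds. Assign every row that has a child to one of its children, and every low root column to a childless child. This certifies the cover. A high tree has more columns than rows, so there is no perfect assignment, and Lemma 1 applies. ∎

## 3. THE EXACT LAW

We now compress an admissible forest to a mapping on its columns, which we call *nodes*.

- The $p$ *top* nodes are the high root columns or the children of high root rows.
- The $b$ *bottom* nodes are the low root columns.
- The other nodes are *ordinary*. Of these, $m_0$ lie above height $t$ and $m$ lie below it.

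An ordinary node $a$ is the only child of its parent, its *mate*. The parent of the mate, if there is one, is the *successor* $f(a)$. A *sink* is a bottom node, or an ordinary node whose mate is a low root.

Let $A$ be the set of active nodes. For $j\in A$, let the *depth* $D_j$ be the number of applications of $f$ that bring $j$ to a top node. Let $k$ be the number of unassigned columns; there are then $k+b$ childless rows. A childless row is *exposed* if it is a root or has a childless sibling. These are the rows missed by some largest assignment. Let $R$ be their number.

Put $X(z)=\#\{j:y_j>z\}$ and

$$S=\sum_j\min(y_j,t),\qquad q=e^{-S},\qquad \varphi(z)=\exp\Big(-\int_{\min(z,t)}^tX\Big)\quad(z\ge0).$$

Give each node the label $\sigma_j=\varphi(y_j)$. Give an ordinary node whose mate has height $x$ the further label $\rho=\varphi(x)$ if $x>0$, and $\rho=0$ otherwise. Write $d(\rho)=\#\{w:\sigma_w>\rho\}$.

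The *record* of the state consists of $S,p,b,m_0,k,R$, the labels, the set $A$, and the restriction of $f$ to the inactive nodes.

The following experiment, with parameter $q=e^{-S}$, also produces a record.

**Step 1.** Take $n$ boxes and flag each independently with probability $q$. Let $\ell$ be the number flagged. Counts not mentioned below are zero.

- *Flat start.* Put $p=k=R=\ell$. The experiment *succeeds* if $\ell\ge1$.
- *Row start.* Throw $\ell$ balls into the boxes at random. Let $b$ be the number of occupied boxes, $p=k=\ell-b$, and $R$ the number of balls that share a box. Success means $p\ge1$.
- *Column start.* Throw balls one at a time. A throw *scores* if it lands in an occupied box or an empty flagged box. Stop at the $\ell$-th score. Let $s$ boxes hold two or more balls, $p$ balls in all, and let $m_0$ boxes hold one ball. Put $k=R=p-s$. Success means that $\ell\ge1$ and the last ball lands in an occupied box.

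The remaining steps are taken only in case of success.

**Step 2.** Create $p$ top nodes and $m_0$ ordinary nodes with $\sigma=1$, and $b$ bottom nodes with $\sigma=q$. Create $m=n-p-m_0-b$ further ordinary nodes with independent labels $\sigma$, uniform on $(q,1)$.

**Step 3.** Independently for each ordinary node $a$, draw $\rho_a$ uniformly from $(0,\sigma_a)$. Then draw $f(a)$ uniformly from $\{w:\sigma_w>\rho_a\}$, a set which includes $a$. A value $\rho_a<q$ is recorded as $0$. In the flat and column starts, such a value makes $a$ a sink, and $f(a)$ is discarded.

A node is inactive if iteration of $f$ brings it to a sink. Otherwise it reaches a top node or a cycle, and it belongs to $A$. Let $Z$ be the number of nodes on cycles.

The mapping of the experiment may have cycles, while that of the algorithm has none. The next lemma reconciles them. It combines Joyal's bijection [12] with Foata's transformation [13].

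**LEMMA 3.** Fix the labels and sinks, and consider mappings $f$ on the ordinary non-sink nodes with $\sigma_{f(a)}>\rho_a$. There is a bijection from pairs (acyclic mapping, active node $j$) to pairs (arbitrary mapping, top node). It changes only the successors of nodes on the path from $j$, preserves $A$, and carries $D_j$ to $Z$.

PROOF. Order the nodes by decreasing $\sigma$, breaking ties in a fixed way. An arc from $a$ to itself, to an earlier node, or to a top node is always allowed.

Let $j=a_1\to\dots\to a_D\to w$ be the path to a top node. Cut $a_1,\dots,a_D$ before each term that is earlier than all its predecessors. Close each block into a cycle, and remember $w$. Every new arc leads to the earliest node of its block, so it is allowed.

To invert, write each cycle beginning at its earliest node, and list the cycles with the latest beginning first. Join each to the next, and the last to $w$. These arcs are also allowed. ∎

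Write $\mathbb E_q$ for expectation in the experiment, counting failure as zero.

**THEOREM 1.** For each start and each $n$, let $F\ge0$ be a measurable function of a record and an integer, invariant under renumbering the nodes. Then

$$\mathbb E\int_0^\tau\sum_{j\in A}F(\text{record},D_j)\,dt=\int_0^\infty\mathbb E_{q}F(\text{record},Z)\,dS .$$

PROOF. Fix $t$ and an admissible forest. The costs on its edges are related to the non-root heights by a linear substitution of determinant $\pm1$. By Lemma 2, the probability density of holding this forest, with heights $(x,y)$, is

$$\exp\Big(-\sum_{i,j}(y_j-x_i)_+\Big).\tag{1}$$

A row at height $x\in[0,t]$ contributes to (1) the factor $\varphi(x)\exp(-\sum_j(y_j-t)_+)$. A row at height $x<0$, possible only in the row start, contributes $qe^{nx}$. Put $K=p+m_0$ and integrate as follows.

- In the column start, each of the $K$ columns above $t$ yields $1/n$.
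- A high root row yields $1$. A childless row yields $q$ if it is a root, and $q/n$ otherwise.
- The mate of an ordinary node $a$, if of positive height, yields $\varphi(x)\,dx=d\rho/d(\rho)$ on $q<\rho<\sigma_a$. It has $d(\rho)$ possible parents, counting $a$, which acyclicity will exclude.
- A mate of non-positive height yields $q$ if it is a root. Otherwise it yields $q/n$ for each of $n$ possible parents, again counting $a$.
- The $m$ ordinary columns below $t$ divide $(0,t)$ into gaps on which $X=K,K+1,\dots,n-b$. Passing to $-\ln\varphi$ multiplies each gap by its value of $X$. Hence

$$dt\prod dy_a=\frac{(K-1)!}{(n-b)!}\,dS\prod\frac{d\sigma_a}{\sigma_a}.$$

The factor $1/\sigma_a$ and the factor of the mate together give the law of Step 3. The measure $\prod d\sigma_a$ is $(1-q)^m$ times the law of Step 2. We thus obtain Steps 2 and 3, restricted to acyclic $f$, with a weight $\Gamma\,dS$.

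To find $\Gamma$, choose the types of the columns, the types and mates among the rows, and the attachments at the roots. Let $\mathrm{Sur}_r(a,c)$ count maps from an $a$-set to a $c$-set whose fibres all have size at least $r$. Then

$$\begin{aligned}
\text{flat:}\quad&\Gamma=\binom np^2m!\;q^p\,\frac{(p-1)!}{n!}(1-q)^m,\\
\text{row:}\quad&\Gamma=\frac{n!}{p!\,b!\,m!}\,\frac{n!}{\ell!}\,\mathrm{Sur}_1(\ell,b)\Big(\frac qn\Big)^{\ell}\frac{(p-1)!}{(n-b)!}(1-q)^m,&&\ell=p+b,\\
\text{column:}\quad&\Gamma=\frac{n!}{p!\,m_0!\,m!}\,\frac{n!}{s!\,k!}\,\mathrm{Sur}_2(p,s)\,\frac{q^k}{n^{K}}\,\frac{(K-1)!}{n!}(1-q)^m,&&k=p-s,
\end{aligned}$$

where $s$ is the number of high root rows.

The probability $\prod 1/d(\rho_a)$ of a mapping depends only on the labels. By Lemma 3, summing over $j\in A$ therefore removes the restriction to acyclic $f$, replaces $D_j$ by $Z$, and multiplies $\Gamma$ by $p$. The three values of $p\Gamma$ are

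$$\binom npq^p(1-q)^{m},\qquad \binom n\ell q^\ell(1-q)^{m}\binom nb\frac{\mathrm{Sur}_1(\ell,b)}{n^\ell},$$

$$\frac pK\cdot\frac{n!}{s!\,m_0!\,k!\,m!}\cdot\frac{K!\,\mathrm{Sur}_2(p,s)}{p!\,n^K}\,q^k(1-q)^m .$$

These are the probabilities of the successful outcomes of Step 1. In the last expression, $K$ balls leave exactly $k$ flagged boxes empty. The equation $k=p-s$ says that they have scored $\ell$ times, and $p/K$ is the chance that the last ball shares its box. In the row start the surjection is uniform given the counts, both in the forest and in the experiment, so $R$ has the same law in both. ∎

Let $C$ count the positions with an inactive row, an active column, and $y_j>x_i$. It is determined by the record:

$$C=(k+b)|A|+\#\{(a,w):a\text{ ordinary and inactive},\ w\in A,\ \sigma_w>\rho_a\}.$$

**THEOREM 2.** For each start and each $n$,

$$\mathbb EN=\int_0^\infty\mathbb E_q\frac{C}{|A|}\,dS\le n\Big(1+\frac12+\dots+\frac1n\Big),\qquad 0\le \mathbb EM-\int_0^\infty\mathbb E_q(RZ)\,dS\le n .$$

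PROOF. Success requires $\ell\ge1$, so $\int\mathbb E_q1\,dS\le1+\frac12+\dots+\frac1n$. By Theorem 1, $\mathbb E\tau<\infty$.

Given the forest and heights at time $t$, the unmarked slacks are independent. Each is $(x_i-y_j)_+$ plus an exponential variable of mean one. Take an inactive row $i$ and an active column $j$. The chance that the current revision ends within time $\delta$ by marking $(i,j)$ is at most $\delta$. Divided by $\delta$, it tends to $1$ if $y_j>x_i$ and to $0$ if $y_j<x_i$; equality has probability zero.

The times from which the current revision ends within $\delta$ have measure at most $\delta N$, with equality for small $\delta$. Dominated convergence gives $\mathbb EN=\mathbb E\int_0^\tau C\,dt$. Now apply Theorem 1, and note that $C\le n|A|$.

Almost surely each revision creates one mark $(i,j)$. An augmentation follows exactly when $i$ is exposed, and it moves $D_j$ or $D_j+1$ rows. Exposed rows lie below all active columns. The same argument shows that the expected sum of these depths is $\mathbb E\int_0^\tau R\sum_{j\in A}D_j\,dt$. There are at most $n$ augmentations. ∎

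## 4. THE RANDOM MAPPING FOR LARGE $n$

Condition on Steps 1 and 2. Consider a Markov chain on the nodes which, at every visit to any node $a$, draws a fresh $\rho$ and a fresh successor as in Step 3. Its transition matrix is

$$Q(a,w)=\frac1{\sigma_a}\int_0^{\min(\sigma_a,\sigma_w)}\frac{d\rho}{d(\rho)} .$$

The matrix $(\sigma_aQ(a,w))$ is symmetric and positive semidefinite, being an integral of matrices of rank one. Hence $\pi(w)=\sigma_w/\sum_a\sigma_a$ is stationary. Since $1/d(\rho)$ is non-decreasing and at least $1/n$,

$$\frac{\sigma_w}n\le Q(a,w)\le\int_0^1\frac{d\rho}{d(\rho)} .\tag{2}$$

Call a step a *high stop* if it starts at a top node. Call it a *low stop* if its node, with the $\rho$ just drawn, is a sink. A path of $f$ follows the chain until it stops or repeats a node.

**LEMMA 4.** Given any successful outcome of Step 1, $\mathbb E(RZ/n)^2\le48$.

PROOF. Let $Q_0$ be the restriction of $Q$ to the non-top nodes. Its eigenvalues are non-negative, and by (2) its row sums are at most $1-p/n$. So $\operatorname{tr}Q_0^i\le(1-p/n)^{i-1}\operatorname{tr}Q$.

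The expected number of nodes on cycles of length $i$ is at most $\operatorname{tr}Q_0^i$. Distinct cycles are disjoint, and disjoint cycles occur independently. Thus, given Step 2,

$$\mathbb EZ^2\le\sum_ii\operatorname{tr}Q_0^i+\Big(\sum_i\operatorname{tr}Q_0^i\Big)^2\le\frac{n^2}{p^2}\big(\operatorname{tr}Q+(\operatorname{tr}Q)^2\big).$$

Now $\operatorname{tr}Q$ is the integral over $\rho\in(0,1)$ of the average of $1/\sigma_w$ over $\{w:\sigma_w>\rho\}$. For $\rho<q$ this average is at most $1/q$. For $\rho>q$ the labels in question are $1$ or uniform on $(\rho,1)$, so its $L^2$ norm is at most $\rho^{-1/2}$. Hence $\|\operatorname{tr}Q\|_2\le3$. Finally, $R\le2p$. ∎

For the rest of this section, $q=n^{-\theta}$ with $\theta$ fixed and $0<\theta<2\theta_0$. The table defines $\theta_0$, $h$ and $\gamma$, and lists asymptotic values that we shall establish.

| Start | $\theta_0$ | $p$ | $R$ | $\lambda$ | $h$ | $\gamma$ |
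|---|---|---|---|---|---|---|
| flat | 1/2 | $nq$ | $nq$ | $4q$ | 1/2 | 1/4 |
| column | 1/2 | $2nq$ | $nq$ | $6q$ | 2/3 | 1/6 |
| row | 1/4 | $nq^2/2$ | $nq^2$ | $3q^2$ | 1/3 | 1/3 |

**LEMMA 5.** The experiment succeeds with probability tending to one. In probability, $m\sim n$, the numbers $p$ and $R$ are asymptotic to the tabulated values, and $b\sim nq$ in the row start.

PROOF. We have $\ell\sim nq\to\infty$, which settles the flat start.

In the row start, given $\ell$, the number of pairs of balls sharing a box has mean $\sim\ell^2/2n\to\infty$ and variance at most its mean. The expected number of triples sharing a box is $o(\ell^2/n)$. The assertions follow.

In the column start, for any fixed $\varepsilon>0$, $\varepsilon n$ throws would score $\Omega(n)$ times with probability tending to one. So $o(n)$ throws are made. Each throw has chance at most $2\ell/n$ of hitting an empty flagged box or a box with two or more balls. Thus all but $o(\ell)$ of the scores put a second ball in a box, giving $s\sim\ell$ and $p\sim2\ell$.

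While fewer than $H=nq^{3/4}$ boxes are occupied, the expected number of scores is $O(H(H+\ell)/n)=o(\ell)$. Afterwards each score, and in particular the $\ell$-th, hits an occupied box with conditional probability at least $1-\ell/H\to1$. ∎

Put $\Lambda=(\ln n)^2/n$. The number $d(\rho)$ stochastically dominates $1+\mathrm{Bin}(m,1-\rho)$. Hence, when $m\ge n/2$, the right side of (2) has mean $O(\ln n/n)$. Markov's inequality and the law of large numbers now give, with probability tending to one,

$$Q(a,w)\le\Lambda,\qquad p+b+\sum_{w\text{ ordinary}}\frac q{\sigma_w}\le nq(\ln n)^2,\tag{3}$$

while the empirical law of the labels $\sigma$ tends to the uniform law. We may fix a sequence of outcomes of Steps 1 and 2 with these properties and those of Lemma 5.

In the stationary chain, a step is a high stop with probability $\lambda_+=p/\sum\sigma_w\sim2p/n$. It is a low stop with probability $\lambda_-=bq/\sum\sigma_w$ in the row start, and $\lambda_-=(n-p)q/\sum\sigma_w$ otherwise. Therefore $\lambda=\lambda_++\lambda_-$ is as tabulated, and

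$$\lambda_+/\lambda\to h,\qquad R/(n\lambda)\to\gamma,\qquad \lambda\asymp n^{-\theta/(2\theta_0)} .$$

Call a distribution on the nodes *spread* if all its masses are at most $\Lambda$. Let $T$ be the number of steps before the first stop, and let "high" denote the event that this stop is high.

**LEMMA 6.** Uniformly over spread initial distributions, $\lambda T$ is uniformly integrable, and

$$\mathbb P(\text{high})\to h,\qquad\mathbb E[\lambda T;\text{high}]\to h,\qquad\mathbb P(T<J)\le J\lambda+o(1).$$

PROOF. By (2), $\mathbb P(T>i)\le(1-p/n)^i$, and $p/n\asymp\lambda$. This gives uniform integrability.

By the lower bound in (2), two copies of the chain can be made to meet within $(\ln n)^2$ steps with probability $1-o(1)$. By (3), from a spread start each of these steps is a stop with probability at most $q(\ln n)^4$. Hence the joint law of $T$ and the kind of the first stop is the same for all spread starts, up to $o(1)$ in total variation.

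The law $\pi$ is spread. So is the law $\nu$ of the node that follows a stop in the stationary chain, because after a low stop that node is uniform. Decomposing according to the last stop before time zero gives Kac's identity

$$\mathbb P_\pi(T=i,\text{ high})=\lambda\,\mathbb P_\nu(T\ge i,\text{ high}).$$

Taking $i=0$ gives $\mathbb P_\nu(\text{high})=\lambda_+/\lambda$. Summing over $i$ gives $\lambda\,\mathbb E_\nu[T+1;\text{high}]=\mathbb P_\pi(\text{high})$. Finally, $\mathbb P_\pi(T<J)\le J\lambda$. All three statements pass to every spread start. ∎

The behavior of $f$ now depends on whether its paths stop before they have time to meet.

**LEMMA 7.** (a) Let $0<\theta<\theta_0$. Then, in probability,

$$|A|/n\to h,\qquad C/n^2\to\tfrac34h(1-h).$$

Two random nodes lead to the same sink with probability tending to zero, and $\mathbb E_q(RZ/n)\to\gamma$.

(b) Let $\theta_0<\theta<2\theta_0$. Then $C/(n|A|)\to0$ in probability, and $\mathbb E_q(RZ/n)\to0$.

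PROOF. (a) Choose a power $J$ of $n$ with $1/\lambda\ll J\ll\sqrt n$. Pick up to four nodes independently at random and reveal their labels. In the limit these are independent pairs $(\sigma,\rho)=(U,UV)$, with $U$ and $V$ independent and uniform on $(0,1)$. With probability $1-o(1)$, none of these nodes is a top node or a sink, and, given the labels, each has a spread successor.

Run independent chains from these successors. With probability $1-o(1)$ all stop within $J$ steps. The chance that any node is visited twice in that time, by the same chain or by different ones, is $O(J^2\Lambda)\to0$. So the chains may be taken as the paths of $f$.

It follows that the chosen nodes lead to no common sink. Asymptotically, each is active with probability $h$, independently of the others and of the labels. The first two moments of $|A|/n$ and of $C/n^2$ now give their limits, since $k+b=o(n)$ and $\mathbb P(U'>UV)=\frac34$ for a third independent uniform variable $U'$.

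Next, invert Lemma 3, using a random top node. Given the resulting acyclic mapping, the distinguished node is uniform on $A$, and its depth is $Z$. A path of $f$ that meets no cycle is unchanged by this operation. Hence, for fixed $L$,

$$\mathbb E\min(\lambda Z,L)=\mathbb E\frac1{|A|}\sum_{a\in A}\min(\lambda D_a,L)=\frac1h\,\mathbb E_\pi[\min(\lambda T,L);\text{high}]+o(1).$$

By Lemma 6, this tends to $1$ as first $n$ and then $L$ tend to infinity. Since $R/(n\lambda)\to\gamma$, Lemma 4 gives $\mathbb E_q(RZ/n)\to\gamma$.

(b) At least $n/3$ nodes have $\sigma\ge\frac12$. By (2), each step of the chain can be taken, with probability $\frac16$, to be an independent uniform draw from these nodes. So, from any start, the first $i$ nodes visited are distinct with probability $O(e^{-ci^2/n})$, for an absolute constant $c>0$.

Choose a power $J$ of $n$ with $\sqrt n\ll J\ll1/\lambda$. By Lemma 6, the path from a random node repeats before it stops, with probability $1-o(1)$. Thus only $o(n)$ rows are inactive, and $C/(n|A|)\to0$.

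Also $\mathbb EZ\le n\Lambda\sum_iO(e^{-ci^2/n})=O(\sqrt n\ln^2n)$, while $R\asymp n\lambda$ is smaller than $\sqrt n$ by a power of $n$. So $RZ/n\to0$ in probability, and Lemma 4 completes the proof. ∎

## 5. THE NUMBER OF STEPS

Substitute $S=\theta\ln n$ in Theorem 2 and divide by $n\ln n$. By Lemma 4, both integrands are at most $7$ times the probability of success.

That probability is at most $\min(1,n^{1-\theta})$, which for $n\ge2$ is dominated by an integrable function of $\theta$. It tends to zero for $\theta>2\theta_0$; in the row start, use the further bound $nq^2/2$. Put $\kappa=\frac34(1-h)$. By Lemma 7 and dominated convergence, the two integrals tend to $\theta_0\kappa$ and $\theta_0\gamma$. Reading the table, we obtain:

**THEOREM 3.** Let the costs be independent exponential variables of mean one. For the row start, and for the column start,

$$\mathbb EN\sim\tfrac18\,n\ln n,\qquad\mathbb EM\sim\tfrac1{12}\,n\ln n .$$

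For the flat start, $\mathbb EN\sim\frac3{16}\,n\ln n$ and $\mathbb EM\sim\frac18\,n\ln n$.

In each case the leading term comes from the stages at which more than about $\sqrt n$ jobs are unassigned. Kuhn chooses his start after looking at the matrix, so the means alone do not settle his case.

**THEOREM 4.** For these costs and each start, $N/(n\ln n)$ converges in $L^1$ to the constant of Theorem 3. Consequently it converges in $L^1$ to $\frac18$ under any rule for choosing between the row and column starts.

PROOF. Let $I$ be the set of times $t<\tau$ at which $S\le\theta_0\ln n$, and put $W=\int_I|A|\,dt$. Since $dS/dt\ge|A|$, we have $W\le\theta_0\ln n$. Theorem 1 and Lemma 5 give $\mathbb EW\sim\theta_0\ln n$. So $W/\ln n\to\theta_0$ in $L^1$. In view of Theorem 3, it suffices to prove

$$\mathbb E(\kappa nW-N)_+=o(n\ln n).\tag{4}$$

Fix $L$ and put $\delta=L/n^2$. Let $N_t$ count the revisions that end in $(t,t+\delta]$, so that $N\ge\int_IN_t\,dt/\delta$.

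Condition on the forest and heights at time $t$. Call an unmarked position *near* if its slack is at most $\delta$. These events are independent, each of probability at most $\delta$. The number $Y$ of near positions among the $C$ positions counted in Section 3 has law $\mathrm{Bin}(C,1-e^{-\delta})$.

Let $B$ be the event that some near position lies in a childless row, or that two near positions lie in mates belonging to the same low tree. Then

$$\mathbb P(B)\le L\,\frac{k+b}n+L^2\sum_{\text{sinks}}\Big(\frac{\text{number of nodes leading to the sink}}n\Big)^2 .\tag{5}$$

We claim that $N_t\ge Y$ almost surely outside $B$. During the interval, only forest edges and near positions can be marked. Until an augmentation occurs, the assignment is fixed and the active set only grows.

A childless row could become active only through its parent, a low root column. That column becomes active only through its assigned row, which is also childless. So no childless row becomes active. All unassigned rows are childless, and hence there is no augmentation in the interval.

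Now take a position counted by $Y$. The low tree containing its row can first become active only through this position, and its column remains active. Its slack therefore falls at unit speed to zero, and a revision then ends. Different positions almost surely give different times. This proves the claim.

Hence the conditional expectation of $(\kappa-N_t/(\delta n|A|))_+$ is at most $\kappa$, and also at most

$$\Big|\kappa-\frac{C(1-e^{-\delta})}{\delta n|A|}\Big|+\frac1{\sqrt{\delta n|A|}}+\mathbb P(B).$$

With (5) inserted, this bound is a function of the record. By Lemma 7(a), it tends in probability to $(Lh)^{-1/2}$ for each $\theta\in(0,\theta_0)$. Theorem 1 now bounds the left side of (4) by $(\theta_0(Lh)^{-1/2}+o(1))\,n\ln n$. Let $L\to\infty$.

Under any choice between the two starts, $|N-\frac18n\ln n|$ is at most the sum of the corresponding deviations for the two fixed starts. ∎

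It remains to pass to uniform ratings and to restore Kuhn's requirement of non-negative budgets.

**THEOREM 5.** Let the ratings be independent and uniform on $(0,1)$. Run the method of [1, Section 4] on these real ratings, with its own choice of initial cover. Then the number of times Routine II changes the cover, divided by $n\ln n$, tends to $\frac18$ in probability.

PROOF. Take $c_{ij}$ to be one minus the rating, and put $\xi=n^{-3/4}$. The laws of $\min(c_{ij},\xi)$ for uniform and exponential costs have $\chi^2$-distance $O(\xi^3)$. The two matrices, truncated at $\xi$, can therefore be coupled to agree with probability $1-O(n\xi^{3/2})\to1$.

We show by a standard expansion argument (compare [14]) that larger costs play no part. Put $\varepsilon=n^{-9/10}$, and call a row and a column *neighbors* if their cost is at most $\varepsilon$. With probability tending to one, any $i\le n/2$ lines of one kind have at least $\min(2i,\lfloor n/2\rfloor+1)$ neighbors. Indeed, the chance of failure is at most $2\sum_{i\ge1}n^{3i}e^{-\varepsilon in/2}$. On this event all initial heights lie in $[-\varepsilon,\varepsilon]$.

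Put $g=\lceil\log_2n\rceil$ and suppose that $2g\varepsilon<t<\tau$. Unassigned columns have height at least $t$, and unassigned rows have height at most $0$. The neighbors of columns of height at least $z>\varepsilon$ have height at least $z-\varepsilon>0$. They are therefore assigned, to columns higher than themselves. Starting from an unassigned column and repeating, we find more than $n/2$ rows of height at least $t-g\varepsilon$.

Starting instead from an unassigned row, we find in the same way more than $n/2$ rows of height at most $g\varepsilon$. This is a contradiction. Hence $\tau\le2g\varepsilon$, and all heights remain $o(\xi)$. No cost exceeding $\xi$ is ever marked, so the two coupled runs agree, including the choice of start.

Finally, in the row start all of Kuhn's $u_i$ begin at $1-o(1)$ and fall by at most $\tau$. So his Case 1 always applies, with the full step. In the column start an unassigned row has $u_i=0$, so his Case 2 always applies. There the $v_j$ begin at $1-o(1)$ and fall by at most $\tau$, and again the step is full. Thus his changes of cover are exactly our revisions, and Theorem 4 applies. ∎

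## 6. AN EXAMPLE

Take $n=3$ and the flat start. We compute in two ways the expected number of revisions made while exactly one job is unassigned.

*By the experiment.* The weight of $p=1$ is $3q(1-q)^2\,dS=3(1-q)^2\,dq$. Thus $q<\sigma_2<\sigma_1$ are the order statistics of three uniform variables. The ratio $U=q/\sigma_2$ is uniform, and $V=\sigma_2/\sigma_1$ is independent of it, with mean $\frac23$.

Here $C/|A|$ is one plus the number of inactive nodes. The expected number of sinks is $\mathbb EU+\mathbb E(UV)=\frac56$. For each ordinary node, the chance that it is not a sink but chooses the other, which is a sink, is $\frac13\mathbb E[U(1-U)V]=\frac1{27}$. The total is

$$1+\frac56+\frac2{27}=\frac{103}{54}.$$

*By the algorithm.* With probability $\frac23$ the second mark falls in a new row, and the last stage then takes $2$ revisions on the average.

Otherwise the second mark falls in the row of the first, and the third mark falls in a uniformly chosen column. If that column was unmarked, the last stage takes $\frac32$ revisions on the average. If not, it takes $1$, $2$ or $\frac52$ on the average, according to the equally likely row of its first mark, for a mean of $\frac{11}6$. The total is again

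$$\frac23\cdot2+\frac19\cdot\frac32+\frac29\cdot\frac{11}6=\frac{103}{54}.$$

## BIBLIOGRAPHY

[1] Kuhn, H. W., "The Hungarian Method for the Assignment Problem," Naval Res. Logist. Quart. 2 (1955) 83–97.

[2] Kuhn, H. W., Introduction to the reprint of [1], in *50 Years of Integer Programming 1958–2008*, Springer, 2010, Chapter 2.

[3] Munkres, J., "Algorithms for the Assignment and Transportation Problems," J. Soc. Indust. Appl. Math. 5 (1957) 32–38.

[4] Karp, R. M., "An Algorithm to Solve the $m\times n$ Assignment Problem in Expected Time $O(mn\log n)$," Networks 10 (1980) 143–152.

[5] Nawijn, W. M. and Dorhout, B., "On the Expected Number of Assignments in Reduced Matrices for the Linear Assignment Problem," Oper. Res. Lett. 8 (1989) 329–335.

[6] Linusson, S. and Wästlund, J., "A Proof of Parisi's Conjecture on the Random Assignment Problem," Probab. Theory Related Fields 128 (2004) 419–440.

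[7] Nair, C., Prabhakar, B. and Sharma, M., "Proofs of the Parisi and Coppersmith–Sorkin Random Assignment Conjectures," Random Structures Algorithms 27 (2005) 413–444.

[8] Wästlund, J., "Moment Generating Functions in Combinatorial Optimization: Bipartite Matching," arXiv:2602.07563 (2026).

[9] Mordant, G., "A Central Limit Theorem for the Random Assignment Problem," arXiv:2608.05123 (2026).

[10] D'Ambrosio, I., "Exact Asymmetric TSP in Polynomial Expected Time," arXiv:2612.33861 (2026).

[11] Demange, G., Gale, D. and Sotomayor, M., "Multi-Item Auctions," J. Political Economy 94 (1986) 863–872.

[12] Joyal, A., "Une théorie combinatoire des séries formelles," Adv. Math. 42 (1981) 1–82.

[13] Foata, D. and Schützenberger, M.-P., *Théorie géométrique des polynômes eulériens*, Lecture Notes in Math. 138, Springer, 1970.

[14] Frieze, A. and Sorkin, G. B., "The Probabilistic Relationship between the Assignment and Asymmetric Traveling Salesman Problems," SIAM J. Comput. 36 (2007) 1435–1452.
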